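# Absence of Spurious Local Maxima in Hidden Markov Model Estimation for Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim is to determine when likelihood ascent identifies a partially observable Markov decision process (POMDP) excited by a fixed behavior policy. Recursive hidden Markov model (HMM) estimators are known to reach a stationary point of the likelihood. However, that point can be a wrong model. In this paper, we show that for every finite POMDP with positive probabilities, a polynomially larger HMM has no spurious local maximum among the models whose transition probabilities are within a prescribed factor of uniform. Every stationary point there is either a strict saddle, or reproduces the law of the data exactly and yields the optimal Q-function. No identifiability, full-rank or separation condition is needed. The larger model has extra states and output-dependent transitions, and it reads the data in blocks of logarithmic length. Without blocks, we show that the radius of every spurious local maximum in the same region vanishes as states are added.

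## I. Introduction

A natural approach to reinforcement learning with a hidden state is to fit a model by maximum likelihood and to base decisions on its belief filter. Yoon, Lee and Hovakimyan [1] do this on-line. They treat a POMDP under a behavior policy as an HMM and estimate the model and a Q-function concurrently. Their estimator converges to the stationary points of the asymptotic log-likelihood. Since this function is not concave, the limit need not describe the system, and the learned Q-function need not be optimal.

The same gap is present in the theory of the Baum–Welch algorithm [2] and of recursive maximum likelihood [3]–[5]. In [6], the authors prove convergence to the true model from a suitable neighborhood of it. They note that it has been open for decades when the algorithm is trapped by local optima. Recent work converts a small likelihood gap into a small parameter error [7] and analyzes the global maximizer of an overfitted HMM [8], but does not show that local ascent reaches such points. Spectral methods [9], [10] avoid the likelihood altogether.

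Global results exist for other models. They include scalar ARMA likelihoods [11], linear filters [12], low-rank factorization with excess rank [13], and tensor networks [14], [15]. In contrast, Gaussian mixture likelihoods have bad local maxima [16], although extra latent variables often help in experiments [17]. To our knowledge, no global result is available for the likelihood of a general HMM. The difficulty is that the same matrices enter at every time step, so the likelihood is not a concave function of one matrix product.

In this paper, we prove such a result. The main contribution is that, in a suitably enlarged HMM, the second-order necessary conditions imply *exact* identification. The proof has two parts. First, a stationary point close to the maximum in likelihood is exactly correct, with a threshold independent of the model size. Second, the extra states force every second-order stationary point to be that close.

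The result concerns the asymptotic likelihood, on models whose transition probabilities are within a factor $\kappa$ of uniform. This factor can be arbitrarily large, but it is fixed before the model size is chosen. We do not exclude that an estimator leaves this region, or that a projection holds it on the boundary.

Section II defines the system and the model. Section III gives the main result and its consequences for recursive estimation. Section IV presents two counterexamples, and Section V concludes. The detailed proofs are in the Appendix.

## II. An HMM with Output-Dependent Transitions

### A. POMDP and behavior policy

The POMDP has states $\mathcal S=\{1,\dots,I\}$ and finite sets of actions, observations and rewards. It has transition probabilities $T_a(s,s')$, observation probabilities $O(o,s)$, reward probabilities $R(r|s,a)$ and a discount factor $\gamma<1$. Actions are drawn from a behavior policy $\mu(a|o)$. The extended observation $y=(o,a,r)$ ranges over a finite set $\mathcal Y$. Define
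$$M^*_y(s,s')=O(o,s)\,\mu(a|o)\,R(r|s,a)\,T_a(s,s').\tag{1}$$
For a word $w=y_1\cdots y_n$, write $M^*_w=M^*_{y_1}\cdots M^*_{y_n}$. The data have the stationary law $p(w)=\pi^*M^*_w\mathbf 1$, where $\pi^*$ is the invariant distribution of $\sum_yM_y^*$.

### B. Model and likelihood

The estimator reads the data in consecutive blocks $z\in\mathcal Z=\mathcal Y^k$ and uses $m$ hidden states. In state $i$, the model emits $z$ with probability $b_i(z)$ and then moves to $j$ with probability $P_z(i,j)$. Each $b_i(\cdot)$ and each $P_z(i,\cdot)$ is a softmax of its own logits, and $\theta\in\mathbb R^L$ collects the logits. Set
$$M_z(i,j)=b_i(z)P_z(i,j),\qquad \bar M=\sum_zM_z,\qquad q(w)=\pi M_w\mathbf 1,\tag{2}$$
where $\pi$ is the invariant distribution of $\bar M$. In [1], $k=1$ and $P_z$ does not depend on $z$. Note that the true transitions in (1) do depend on the output, since it contains the action.

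The asymptotic log-likelihood and its gap are
$$\ell(\theta)=\lim_n\frac1nE_p\log q(z_1\cdots z_n),\qquad D(\theta)=\lim_n\frac1nE_p\log\frac{p(z_1\cdots z_n)}{q(z_1\cdots z_n)}\ge0.\tag{3}$$
The likelihood is the long-run average of $\log(\alpha_{t-1}M_{z_t}\mathbf 1)$ along the belief filter
$$\alpha_t=\frac{\alpha_{t-1}M_{z_t}}{\alpha_{t-1}M_{z_t}\mathbf 1}.\tag{4}$$

We call $\theta$ *exact* if $q(w)=p(w)$ for all words $w$ over $\mathcal Z$. Exact points are global maximizers of $\ell$. We call $\theta$ *stationary* if $\nabla\ell(\theta)=0$, and *second-order stationary* if also $\nabla^2\ell(\theta)\preceq0$. The other stationary points are *strict saddles*.

## III. Stationary Points of the HMM Likelihood

This section classifies the stationary points of $\ell$. The classification does not depend on the estimator. To obtain an almost sure statement, we also consider the recursive estimator in Algorithm 1, which stores no past samples.

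> **Algorithm 1: Second-order recursive HMM estimation**
>
> Choose $\theta_1$. For $j=1,2,\dots$:
>
> 1. Reset the filter to the uniform distribution.
> 2. With $\theta_j$ fixed, run (4) and its first two derivatives in $\theta$ over the next $j^4$ blocks.
> 3. Accumulate the gradient $\hat{\mathbf g}$ and the Hessian $\hat{\mathbf A}$ of the average of $\log(\alpha_{t-1}M_{z_t}\mathbf 1)$.
> 4. Set $\theta_{j+1}=\theta_j+d$, where $d$ maximizes $\hat{\mathbf g}^\top d+\frac12d^\top\hat{\mathbf A}d$ over $\|d\|_2\le\epsilon_j=j^{-0.4}$.

We make the following assumptions.

**Assumption 1.** All entries of $O$, $R$ and $\mu$ are positive.

**Assumption 2.** All transition probabilities are positive. We fix any $\kappa$ such that $4/(\kappa I)\le T_a(s,s')\le\kappa/(4I)$.

We study the region
$$\Theta_\kappa=\Big\{\theta:\ \frac1{\kappa m}\le P_z(i,j)\le\frac\kappa m\ \text{ for all }z,i,j\Big\}.\tag{5}$$
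It contains every $\theta$ whose transition logits are at most $\frac12\log\kappa$ in absolute value. The emission logits are unrestricted.

For $m\ge I$, the interior of $\Theta_\kappa$ contains exact points. Indeed, the normalized rows of $M_z^*$ are averages of rows of the $T_a$. It suffices to split each true state into $\lfloor m/I\rfloor$ or $\lceil m/I\rceil$ equally likely copies.

Two constants of the true system enter the result. Let $\sigma\in(0,1]$ be the smallest *nonzero* singular value of
$$\mathbf W=\Big[p(uv)\big/\sqrt{p(u)p(v)}\Big]_{u,v\in\mathcal Y^I},$$
and put $\Gamma=2I/\sigma$. This number is finite for every system. Next, let $s$ and $s'$ be the true states at the two ends of a block $z$, and put
$$\eta=E\,\big\|\mathrm{Law}(s,s'|z)-\mathrm{Law}(s|z)\otimes\mathrm{Law}(s'|z)\big\|_1 .$$

**Theorem 1 (Main result).** Under Assumptions 1 and 2, there are constants $C_0,C_1$, depending only on $\kappa$, with the following properties.

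(i) For all $m$ and $k$, every stationary point $\theta\in\Theta_\kappa$ with $D(\theta)\le\Gamma^{-C_0}$ is exact.

(ii) Let $m\ge\Gamma^{C_0}$ and $\eta\le\Gamma^{-C_0}$. The second condition holds whenever $k\ge C_1\log\Gamma$. Then every stationary point in $\Theta_\kappa$ is exact or a strict saddle. In particular, every local maximum of $\ell$ that lies in $\Theta_\kappa$ is global.

(iii) Let $k=1$, with no condition on $\eta$. There are $m_0,c_0>0$, depending on the system and on $\kappa$, such that the following holds for $m\ge m_0$. If $\theta\in\Theta_\kappa$ maximizes $\ell$ over $\{\theta':\|\theta'-\theta\|_\infty\le m^{-c_0}\}$, then $\theta$ is exact.

(iv) In the setting of (ii), let $H\subset\Theta_\kappa$ be compact. Almost surely, either the iterates of Algorithm 1 are outside $H$ infinitely often, or $D(\theta_j)\to0$. In the second case, the Q-function of the estimated model converges uniformly to the optimal Q-function of the POMDP.

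**Remark 1.** For fixed $\kappa$ and $|\mathcal Y|$, the smallest model allowed in (ii) has a number of parameters polynomial in $I/\sigma$. If the state can be guessed from one output with error probability $\varepsilon$, then $\eta\le4\varepsilon$. So a sufficiently accurate sensor allows $k=1$ in (ii).

Below, $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change between occurrences. We put $\rho=(\kappa^2-1)/(\kappa^2+1)$.

### A. Stationary points near the maximum

For a fixed model size, analyticity isolates the maximum among the critical values on a compact set. That is not enough here, because the gap could close as the model grows. We need a bound that is uniform in $m$ and in the alphabet.

**Proposition 1.** There are $C$ and an integer $2\le n_0\le\Gamma^C$ with the following property, for all $m$ and $k$. Every stationary point in $\Theta_\kappa$ that is not exact satisfies
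$$\sum_{w\in\mathcal Z^{n_0}}\frac{(p(w)-q(w))^2}{q(w)}>n_0^{-4}\qquad\text{and}\qquad D(\theta)>\Gamma^{-C}.$$

*Proof.* We write $p$ as a tangent vector to the model at $q$, plus boundary terms and a remainder quadratic in $q-p$. Stationarity removes the tangent vector. The resulting inequality shows that a small error on words of length $n-1$ forces a smaller bound on words of length $n$. The error cannot decrease with the length, so it is zero. Appendix B gives the details. ∎

### B. Second-order stationary points

**Proposition 2.** For all $m$ and $k$, every second-order stationary point in $\Theta_\kappa$ satisfies
$$D(\theta)\le C\big(\sqrt\eta+I/\sqrt m\big).\tag{6}$$
Moreover, $\eta\le C\rho^k$.

*Proof.* The first-order condition shows that the model carries little memory across a block when the data carry little. A sum of Hessian values over $m$ directions shows that the model captures the dependence between adjacent blocks. Appendix C gives the details. ∎

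Proposition 1 gives Theorem 1(i). Since $\Gamma\ge\max(2,I)$, a large enough $C_0$ puts the right side of (6) below the threshold of Proposition 1. This gives Theorem 1(ii).

### C. Estimation without blocks

When $k=1$, the Hessian can miss dependence at long lags, as shown in Section IV-B. A small perturbation spread over many states still detects it.

**Proposition 3.** Let $k=1$ and $m\ge m_0$. For each $\theta\in\Theta_\kappa$ that is not exact, there is $\theta'$ with $\|\theta'-\theta\|_\infty\le m^{-c_0}$ and $\ell(\theta')>\ell(\theta)$.

*Proof.* We may assume that $\theta$ is stationary. By Proposition 1, the model then misjudges the probability of some word of length $n_0$. Random labels on the states let us adjust the weight of that word. Appendix D gives the details. ∎

This proves Theorem 1(iii).

### D. Recursive estimation and the Q-function

By summing over the end of an unfinished block, $q$ defines a law on words over $\mathcal Y$. For a history $h$, let $Q_\theta$ be the unique bounded solution of
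$$Q_\theta(h,o,a)=\sum_{r,o'}q(r,o'|h,o,a)\Big(r+\gamma\max_{a'}Q_\theta(h',o',a')\Big),\tag{7}$$
where $h'$ is $h$ followed by $(o,a,r)$. It depends on $h$ only through the filter (4) and the unfinished block.

The behavior policy cancels from $p(r,o'|h,o,a)$. Hence (7), with $p$ in place of $q$, defines the optimal Q-function $Q^*$ of the POMDP over all history-dependent policies, for the initial law $\pi^*$. In particular, $Q_\theta=Q^*$ at every exact point, even if the hidden states are not identifiable.

**Proposition 4.** In the setting of Theorem 1(ii), let $H\subset\Theta_\kappa$ be compact.

(i) For Lebesgue-almost every initial condition, a solution of $\dot\theta=\nabla\ell(\theta)$ that stays in $H$ converges to an exact point.

(ii) Almost surely on the event that $\theta_j\in H$ for all large $j$, Algorithm 1 satisfies $D(\theta_j)\to0$ and $\|Q_{\theta_j}-Q^*\|_\infty\to0$.

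*Proof.* Both dynamics approach second-order stationary points, to which Theorem 1(ii) applies. Appendix E gives the details. ∎

The equation in (i) is the mean dynamics of first-order recursive maximum likelihood [3]–[5]. Part (ii) is Theorem 1(iv).

## IV. Two Examples

Both examples have one action, a constant reward, observations $y=\pm1$, and $k=1$.

### A. Extra states alone do not suffice

Let a two-state chain switch with probability $3/4$, and let the sensor report the state with error probability $\varepsilon$. Then $E[y_0y_t]=(1-2\varepsilon)^2(-1/2)^t$ for $t\ge1$. We may take $\kappa=8$, and $\sigma\ge(1-2\varepsilon)^2/2$. So Theorem 1(ii) applies for small $\varepsilon>0$.

Now require $P_y=P$ for both outputs, as in [1], and write $b_i(y)=(1+x_iy)/2$. Let $(i_t)$ be the stationary chain of $P$. Expanding $q=2^{-n}E\prod_t(1+x_{i_t}y_t)$ gives
$$\ell=-\log2-\tfrac12(Ex_{i_0})^2+\sum_{t\ge1}\mathrm{Cov}(x_{i_0},x_{i_t})\,E[y_0y_t]+O(\|x\|^3).$$
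Take $P=(1-\lambda)\mathbf 1\mathbf 1^\top/m+\lambda\mathbf I$ with $\lambda=1/m$. The sum equals
$$-(1-2\varepsilon)^2\frac{\lambda}{2+\lambda}\mathrm{Var}(x_{i_0}).$$
The quadratic part is therefore negative definite, for this $P$ and all nearby ones. At $x=0$, the likelihood does not depend on $P$. Hence, for every $m\ge2$, the restricted model has a local maximum inside $\Theta_\kappa$ that treats the data as fair coin flips.

### B. The condition on $\eta$ cannot be dropped

Let $I=3$ and $T=\frac13\mathbf 1\mathbf 1^\top+\frac16(\mathbf C-\mathbf C^\top)$, where $\mathbf C$ is the cyclic shift. Let $E[y|s]=x_s$, with $x\ne0$, $x\perp\mathbf 1$ and $|x_s|<1$. Adjacent outputs are independent and fair, but $E[y_0y_2]<0$.

At $\theta=0$, the model is a fair coin and all $M_y$ equal the same rank-one matrix. In formula (11) below, $S_t$ then depends on one output, $S_{t,t+1}$ depends on two, and $S_{s,t}=S_sS_t$ for $t-s\ge2$. The gradient and Hessian are thus the same as for fair-coin data, for which $\theta=0$ is a global maximum. So $\theta=0$ is second-order stationary and not exact, for every $m$.

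## V. Conclusion

We showed that a polynomially larger HMM removes the spurious local maxima from the region $\Theta_\kappa$, for every finite POMDP with positive probabilities. A second-order estimator that remains in a compact part of this region learns the exact input–output law, and this law determines the optimal Q-function. It remains open whether the restriction to $\Theta_\kappa$ can be removed, and whether the radius in Theorem 1(iii) can be made arbitrarily small at a fixed $m$.

## Appendix

Throughout, $\theta\in\Theta_\kappa$. Words are over $\mathcal Z$ unless stated otherwise, and $|w|$ counts blocks. The symbol $e^{\pm x}$ denotes a number in $[e^{-x},e^x]$. A star marks a quantity of the true system.

### A. Forgetting and derivatives

*1) Forgetting.* The cross ratios of the entries of $M_z$ and of $\bar M$ are at most $\kappa^4$. By Birkhoff's theorem [18, Ch. 3], such a matrix contracts Hilbert's projective metric by the factor $\rho$. Hence, for $|w|\ge1$ and nonzero nonnegative vectors $x,x',y,y'$,
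$$\frac{(xM_wy)(x'M_wy')}{(xM_wy')(x'M_wy)}=e^{\pm C\rho^{|w|}}.\tag{8}$$
The same holds for powers of $\bar M$. With $\mathbf e_i$ the coordinate vectors, define
$$\alpha_i(u)=\frac{\pi M_u\mathbf e_i}{q(u)},\qquad\beta_i(v)=\frac{\mathbf e_i^\top M_v\mathbf 1}{q(v)},$$
$$K(u,v)=\frac{q(uv)}{q(u)q(v)}=\sum_i\alpha_i(u)\beta_i(v),\qquad J_z(u,v)=\frac{q(uzv)q(z)}{q(uz)q(zv)}.$$
Both $\pi$ and $\alpha(u)$ are averages of rows of the $P_z$, and $\sum_i\pi_i\beta_i=1$. Therefore
$$\frac1{\kappa m}\le\alpha_i\le\frac\kappa m,\qquad\sum_i\beta_i\le\kappa m,\qquad\kappa^{-2}\le K\le\kappa^2,\qquad\kappa^{-4}\le J_z\le\kappa^4.\tag{9}$$
From (8),
$$\frac{q(uwv)q(w)}{q(uw)q(wv)}=e^{\pm C\rho^{|w|}},\qquad\sum_{|w|=g}q(uwv)=e^{\pm C\rho^g}q(u)q(v).\tag{10}$$
So $K$ and $J_z$ extend, by uniform limits, to infinite pasts $u$ and infinite futures $v$. All these statements hold for $p$, with $I$ in place of $m$.

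*2) Smoothness.* For any family $M=(M_z)$ of positive matrices, not necessarily normalized, let
$$\mathcal L(M)=\lim_n\tfrac1nE_p\log(xM_{z_1\cdots z_n}\mathbf 1).$$
The limit does not depend on the positive vector $x$.

We recall the analyticity argument of [19]. Use the coordinates $\log\alpha$ modulo constants, with the norm $\max_{i,j}|\xi_i-\xi_j|$. The filter map is then an analytic strict contraction with bounded range. It remains a contraction on a complex neighborhood of a ball containing that range, for all complex families near $M$.

Thus the terms $\log(\alpha_{t-1}M_{z_t}\mathbf 1)$ are bounded and analytic on a neighborhood of $M$ that does not depend on the data, and they forget the distant past exponentially. By Cauchy's estimates, their derivatives have the same properties. In particular, $\mathcal L$ is analytic and can be differentiated under the limit.

Let $\lambda$ and $h$ be the Perron root and right Perron vector of $\bar M$. The family $M_z(i,j)h_j/(\lambda h_i)$ is a model of the form (2), with likelihood
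$$F(M)=\mathcal L(M)-\log\lambda.$$
Near a given model, $F$ is therefore $\ell$ composed with a smooth map that sends this model to $\theta$. So $F'=0$ at a stationary point, and $F''\preceq0$ at a second-order stationary point, in *all* directions $N=(N_z)$.

*3) Derivatives.* Fix a model and a direction $N$. For $w=z_1\cdots z_n$, let $S_t$ be the product $\pi M_w\mathbf 1$ with its $t$-th factor replaced by $N_{z_t}$, divided by $q(w)$. Define $S_{s,t}$ by replacing two factors. Then
$$\mathcal L'[N]=\lim_n\frac1nE_p\sum_tS_t,\qquad\mathcal L''[N]=\lim_n\frac1nE_p\Big[-\sum_tS_t^2+2\sum_{s<t}(S_{s,t}-S_sS_t)\Big].\tag{11}$$
Suppose $|N|\le\tilde N$ entrywise, and let $\tilde S_t$ correspond to $\tilde N$. Expand in the entries of $N$ and apply (8) to the word between positions $s$ and $t$. This gives
$$|S_{s,t}-S_sS_t|\le C\rho^{t-s}\tilde S_s\tilde S_t\qquad(t-s\ge2).\tag{12}$$
The same formulas apply to $\log\lambda$, which is $\mathcal L$ for the one-letter family $\bar M$ with direction $\bar N=\sum_zN_z$. There $S_t=\pi\bar N\mathbf 1$ and $S_{t,t+1}=\pi\bar N^2\mathbf 1$.

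**Lemma 1.** Let $\theta$ be stationary. Then $q(z)=p(z)$ for every letter $z\in\mathcal Z$. Moreover, for all words $u',v'$ and all $s,t\ge g\ge1$,
$$\sum_{|u|=s,\,|v|=t}\frac{p(uzv)}{q(uzv)}\,q(uv')\,q(u'v)=e^{\pm C\rho^g}q(v')q(u').\tag{13}$$
If $t>g$, this also holds with $z$ replaced by the empty word.

*Proof.* Let $N\ge0$ and $|u|,|v|\ge g$. By (8), the ratio $\pi M_uN_zM_v\mathbf 1/q(uzv)$ changes by a factor $e^{\pm C\rho^g}$ when $u$ and $v$ are extended outward. By (11) and $F'[N]=0$, its $p$-expectation is $e^{\pm C\rho^g}\pi\bar N\mathbf 1$.

Take $N$ supported on one letter $z$. The choice $N_z=M_z$, with $g\to\infty$, gives $p(z)=q(z)$. The choice $N_z=M_{v'}\mathbf 1\,\pi M_{u'}$ gives (13). For the empty word, take $N_z=M_{v'}\mathbf 1\,\pi M_{u'}M_z$ for all $z$. ∎

### B. Proof of Proposition 1

For functions on $\mathcal Z^n$, put $\langle f,f'\rangle_n=\sum_wf(w)f'(w)/q(w)$. Let $\delta=q-p$ and $\chi_n=\|\delta\|_n$. Then
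$$\|p\|_n^2=1+\chi_n^2,\qquad\langle\delta,p\rangle_n=-\chi_n^2.$$
By the data processing inequality, $\chi_n$ is nondecreasing.

**Lemma 2.** If $D(\theta)=0$, then $\theta$ is exact. If $\theta$ is stationary and $0<D\le1$, then $\log(1+\chi_n^2)\le CnD^c$ for all $n\ge2$.

*Proof.* Let $D_j$ be the relative entropy of $p$ with respect to $q$ on $\mathcal Z^j$. Consider $\nu$ words of length $j$ separated by gaps of length $g$. By (10), their joint laws under $p$ and $q$ are within $e^{\pm C\nu\rho^g}$ of product laws. So $D_{\nu(j+g)}\ge\nu D_j-C\nu\rho^g$. Letting $\nu\to\infty$,
$$D_j\le(j+g)D+C\rho^g.\tag{14}$$
The first claim follows by letting $g\to\infty$.

For the second, put $\Lambda=p/q$. By (9) and $p(z)=q(z)$, we have $|\log\Lambda(w)|\le C|w|$. For words of length $j$, put
$$\phi(w,w')=|\log\Lambda(w)|+|\log\Lambda(ww')|\le Cj.$$
Factor $\Lambda$ into conditional probabilities. By (10), each conditioning can be cut to the preceding word, and
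$$\log\Lambda(w_1\cdots w_n)\le Cn\rho^j+\sum_{i<n}\phi(w_i,w_{i+1}).$$
Exponentiate, take expectations, and separate odd and even $i$ by Cauchy–Schwarz. Within each class the pairs are disjoint. By (9), the law of a pair given its past is at most $\kappa^2p$. Therefore
$$\log(1+\chi_n^2)\le\log E_p\Lambda(w_1\cdots w_n)\le Cn\rho^j+\kappa^2n\,E_p(e^{2\phi}-1).$$
We have $e^{2\phi}-1\le e^{Cj}\phi$, and $|\log\Lambda|\le e^{Cj}|1-q/p|$ on words of length at most $2j$. Pinsker's inequality bounds the last expectation by $e^{Cj}\sqrt{D_{2j}}$.

Choose $g=\lceil C\log(2/D)\rceil$ in (14), so that $D_{2j}\le Cj\sqrt D$. Then $\log(1+\chi_n^2)\le Cn(\rho^j+e^{Cj}D^{1/4})$. Finally, choose $j=\lceil c\log(2/D)\rceil$ with $c$ small. ∎

**Lemma 3.** There is an integer $2\le n_0\le\Gamma^C$ such that, at every stationary point and for every $n>n_0$,
$$\chi_{n-1}\le(n-1)^{-2}\quad\Longrightarrow\quad\chi_n\le n^{-2}.$$

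*Proof.* Step 1 is the observable representation used in spectral learning [9]. The alternating sum in Step 2 is modeled on the tangent projector for tensor trains [20].

*Step 1: a splicing identity.* First consider words over $\mathcal Y$. Let $\mathbf H=[p(u'v')]_{u',v'\in\mathcal Y^I}$, and define
$$\mathbf G(v',u')=\mathbf W^+(v',u')\big/\sqrt{p(v')p(u')},$$
where $\mathbf W^+$ is the pseudoinverse. Then $\mathbf{HGH}=\mathbf H$.

By the singular value decomposition, $\mathbf W^+=\mathbf W^\top\mathbf X\mathbf W^\top$ for a matrix $\mathbf X$ of operator norm $\sigma^{-3}$. By (9), the row or column of $\mathbf W$ indexed by $u$ has Euclidean norm at most $\kappa\sqrt{p(u)}$. Hence $|\mathbf G(v',u')|\le\kappa^2\Gamma^3$.

The spans of $\{M_v^*\mathbf 1:|v|\le j\}$ increase strictly until they stabilize, so they stabilize by $j=I$. A vector of a shorter word is a sum of vectors of longer words. So the words of length exactly $I$ span all $M_v^*\mathbf 1$. By stationarity, the same holds for the vectors $\pi^*M_u^*$. Together with $\mathbf{HGH}=\mathbf H$, this gives
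$$p(uv)=\sum_{v',u'}p(uv')\,\mathbf G(v',u')\,p(u'v)\qquad\text{for all }u,v.\tag{15}$$

Now let $u',v'$ range over $\mathcal Z^I$. Let $\mathbf G$ read only the first $I$ symbols of $v'$ and the last $I$ symbols of $u'$. Then (15) and the bound on $\mathbf G$ remain true. For a function $f$ on words, define the row $\mathbf a_f(u)=(f(uv'))_{v'}$ and the column $\mathbf b_f(v)=(f(u'v))_{u'}$. Put $\mathbf G_z=\mathbf G\,[p(u'zv')]_{u',v'}\,\mathbf G$. Its entries are at most $C\Gamma^6p(z)$ in absolute value. By (15),
$$\mathbf a_p(u)\mathbf G_z=\mathbf a_p(uz)\mathbf G,\qquad\mathbf G_z\mathbf b_p(v)=\mathbf G\,\mathbf b_p(zv).$$

*Step 2: a decomposition of $p$.* Let $g=I+\lceil7\log n/\log(1/\rho)\rceil$. We take $n_0$ large enough that $n\ge6g$. For $w=z_1\cdots z_n$, write $u_t=z_1\cdots z_t$ and $v_t=z_{t+1}\cdots z_n$. Define the bilinear map
$$\Phi(f,f')(w)=\sum_{t=g+1}^{n-g}\mathbf a_f(u_{t-1})\mathbf G_{z_t}\mathbf b_{f'}(v_t)-\sum_{t=g+1}^{n-g-1}\mathbf a_f(u_t)\mathbf G\,\mathbf b_{f'}(v_t).$$
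When one argument is $p$, the sums telescope:
$$\Phi(f,p)=\mathbf a_f(u_g)\mathbf G\,\mathbf b_p(v_g),\qquad\Phi(p,f)=\mathbf a_p(u_{n-g})\mathbf G\,\mathbf b_f(v_{n-g}).$$
In particular, $\Phi(p,p)=p$. Since $q=p+\delta$,
$$p=\Phi(q,q)-\Phi(\delta,p)-\Phi(p,\delta)-\Phi(\delta,\delta).\tag{16}$$

*Step 3: estimates.* The inner product of $\delta$ with one term of the first sum in $\Phi(q,q)$ is
$$\sum_{z,v',u'}\mathbf G_z(v',u')\Big[q(v')q(u')-\sum_{u,v}\frac{p(uzv)}{q(uzv)}q(uv')q(u'v)\Big].$$
By (13), its absolute value is at most $C\Gamma^6\rho^g$. The empty-word case of (13) treats the second sum. So
$$|\langle\delta,\Phi(q,q)\rangle_n|\le C\Gamma^6n\rho^g.$$

For the other terms, Cauchy–Schwarz gives
$$\sum_{|u|=t}\frac{\big(\sum_{v'}|f(uv')|\big)^2}{q(u)}\le\|f\|_{t+I}^2,$$
and the same bound holds for $\mathbf b_f$. By (9), $q(uv)\ge\kappa^{-2}q(u)q(v)$ and $q(uzv)\ge\kappa^{-4}q(u)q(z)q(v)$. Also $\sum_zp(z)^2/q(z)=1$. Hence
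$$\|\mathbf a_f(u_t)\mathbf G\,\mathbf b_{f'}(v_t)\|_n\le C\Gamma^3\|f\|_{t+I}\|f'\|_{n-t+I},$$
$$\|\mathbf a_f(u_{t-1})\mathbf G_{z_t}\mathbf b_{f'}(v_t)\|_n\le C\Gamma^6\|f\|_{t-1+I}\|f'\|_{n-t+I}.$$
Since $g>I$, all lengths that occur on the right are at most $n-1$. At these lengths $\|p\|\le2$, by hypothesis. Taking the inner product of (16) with $\delta$ gives
$$\chi_n^2\le C\Gamma^6\big(n\rho^g+\chi_n\chi_{2g}+n\chi_n\chi_{n-1}^2\big).\tag{17}$$

*Step 4: the boundary term.* A word of length $n$ contains $\nu=\lfloor n/(3g)\rfloor$ words of length $2g$ separated by gaps of length $g$. By (10) and data processing,
$$1+\chi_n^2\ge e^{-C\nu\rho^g}(1+\chi_{2g}^2)^\nu.$$
Since $\rho^g\le n^{-7}$, this gives $\nu\chi_{2g}^2\le C(\chi_n^2+n^{-6})$.

Suppose that $\chi_n>n^{-2}$. Then
$$n\rho^g\le\chi_n^2/n^2,\qquad\chi_{2g}\le C\sqrt{g/n}\,\chi_n,\qquad n\chi_{n-1}^2\le16\chi_n/n.$$
Now (17) yields $1\le C\Gamma^6\sqrt{g/n}$. As $g\le\Gamma+C\log n$, this is false for all $n>n_0$ when $n_0$ is a sufficiently large power of $\Gamma$, rounded up. ∎

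If $\chi_{n_0}\le n_0^{-2}$, Lemma 3 gives $\chi_n\to0$ by induction. Since $\chi_n$ is nondecreasing, it vanishes identically and $\theta$ is exact. By Lemma 2, the condition $\chi_{n_0}\le n_0^{-2}$ holds whenever $D\le\Gamma^{-C}$ with $C$ large. This proves Proposition 1. ∎

### C. Proof of Proposition 2

Apply (8) to the $k$ single-step factors of $M_z^*$. The law of $(s,s')$ given $z$ is proportional to $\pi_s^*M_z^*(s,s')$, so it is within $e^{\pm C\rho^k}$ of the product of its marginals. Thus $\eta\le C\rho^k$.

Below, $U$ and $V$ denote the infinite past and future of the displayed letters, drawn from $p$. Given a letter $z$, they are generated independently from the two end states. So the law of $(U,V)$ given $z$ is within $\eta$ of the product of its marginals, in $L^1$ and on average over $z$.

**Lemma 4.** At a stationary point, $E|\log J_z(U,V)|\le C\sqrt\eta$.

*Proof.* In (13), replace $v'$ by $zv'$ and $u'$ by $u'z$. Divide by $q(zv')q(u'z)$, use $p(z)=q(z)$, and let $g\to\infty$. We get
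$$E\Big[\frac{J_z(U,v')J_z(u',V)}{J_z(U,V)}\,\Big|\,z\Big]=1.\tag{18}$$
By uniform convergence, this holds for infinite $u',v'$ as well. For empty $u',v'$, it reads $E[1/J_z(U,V)\,|\,z]=1$.

Let $(U',V')$ be an independent copy of $(U,V)$ given $z$, and put
$$X=\frac{J_z(U,V')J_z(U',V)}{J_z(U,V)J_z(U',V')}\in[\kappa^{-16},\kappa^{16}].$$
By (18), $E[X\,|\,z,U',V']=1/J_z(U',V')$, and so $EX=1$.

Exchanging $V$ and $V'$ turns $X$ into $1/X$. The product of the four conditional marginals is invariant under this exchange, and the actual law is within $2\eta$ of it. Hence $E[1/X]\le1+C\eta$, and
$$(E|X-1|)^2\le EX\cdot E\frac{(X-1)^2}{X}=E\Big[X+\frac1X-2\Big]\le C\eta.$$
Conditional Jensen gives $E|1/J_z(U',V')-1|\le C\sqrt\eta$. The claim follows from (9). ∎

**Lemma 5.** At a second-order stationary point, for all $f_1,f_2:\mathcal Z\to[-1,1]$,
$$\Big|E\frac{f_1(z)f_2(z')}{K(Uz,z'V)}-Ef_1\,Ef_2\Big|\le\frac C{\sqrt m}.$$

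*Proof.* For $i=1,\dots,m$, consider the direction
$$N_z^i=m^{-3/4}f_1(z)\,M_z\mathbf 1\,\mathbf e_i^\top+m^{3/4}f_2(z)\,\mathbf e_i\,\pi M_z.$$
Let $\tilde N^i$ be the same direction with $f_1=f_2=1$. By (9), the vectors $m^{-3/4}\beta$ and $m^{3/4}\alpha$ have Euclidean norm at most $\kappa m^{1/4}$. For a word $uzv$ with $z$ at position $t$,
$$\tilde S_t^i\le\kappa^2\big(m^{-3/4}\beta_i(v)+m^{3/4}\alpha_i(u)\big).$$
Thus $\sum_i(\tilde S_t^i)^2\le C\sqrt m$. Sum the formula for $\mathcal L''$ in (11) over $i$. By (12) and Cauchy–Schwarz, all terms other than the $S^i_{t,t+1}$ contribute $O(\sqrt m)$.

The product $\pi M_uN_z^iN_{z'}^iM_v\mathbf 1$ is the sum of four terms:
$$\begin{aligned}
&f_1(z)f_2(z')\,q(uz)q(z'v),\\
&f_2(z)f_1(z')\,q(u)q(zz')q(v)\,\alpha_i(u)\beta_i(v),\\
&m^{-3/2}f_1(z)f_1(z')\,q(uz)q(z')q(v)\,\beta_i(z')\beta_i(v),\\
&m^{3/2}f_2(z)f_2(z')\,q(u)q(z)q(z'v)\,\alpha_i(u)\alpha_i(z).
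\end{aligned}$$
The first does not depend on $i$. Dividing by $q(uzz'v)$ and using (9) for the other three, we obtain
$$\sum_iS^i_{t,t+1}=m\,\frac{f_1(z)f_2(z')}{K(uz,z'v)}+O(\sqrt m).\tag{19}$$

For $\log\lambda$, the quantities $\pi\bar N^i\mathbf 1$ and $\pi(\bar N^i)^2\mathbf 1$ are the $q$-averages of $S_1^i$ and $S_{1,2}^i$ over words of length one and two. The same bounds therefore apply, by Jensen's inequality. The main term is $mE_q[f_1(z)f_2(z')/K(z,z')]=m\,Ef_1\,Ef_2$. Consequently,
$$0\ge\sum_iF''[N^i]=2m\Big(E\frac{f_1(z)f_2(z')}{K(Uz,z'V)}-Ef_1\,Ef_2\Big)+O(\sqrt m).$$
All implied constants depend only on $\kappa$. Replacing $f_1$ by $-f_1$ gives the other inequality. ∎

We now bound $D$. Since $p(z')=q(z')$, we have $D=E\log[K^*(Uz,z')/K(Uz,z')]$. This splits as
$$D=E\log J_z^*(U,z')+E\log\frac{K^*(z,z')}{K(Uz,z'V)}+E\log J_{z'}(Uz,V).$$

In the first term, $J_z^*(U,z')$ is the density of the law of $(U,z')$ given $z$ with respect to the product of its marginals. It is at most $\kappa^4$. So $\log x\le x-1$ bounds the term by $C\eta$.

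For the second term, write $K^*(z,z')=\sum_{s=1}^I\alpha_s^*(z)\beta_s^*(z')$. Here $\alpha_s^*\le\kappa/I$, $\beta_s^*\le\kappa I$ and $\sum_sE\alpha_s^*\,E\beta_s^*=1$. Apply $\log x\le x-1$, and then Lemma 5 for each $s$. The term is at most $CI/\sqrt m$.

The third term is at most $C\sqrt\eta$ by Lemma 4. Since $\eta\le2$, this proves (6). ∎

### D. Proof of Proposition 3

In this subsection, constants may depend on the system and on $\kappa$, but not on $m$ or $\theta$. Let $\theta$ be stationary and not exact.

By (9) and Lemma 1, $q$ is bounded below on $\mathcal Z^{n_0}$. Proposition 1 then gives a word $w=w_1\cdots w_{n_0}$ with $|p(w)-q(w)|\ge\Delta$, for a constant $\Delta>0$.

The same facts give $\beta_i\le\kappa^4/\min_zp(z)$. Conditionally on any output word, the hidden path of the model is therefore a Markov chain whose initial and transition probabilities are $O(1/m)$.

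*1) The perturbation.* Give each state $i$ independent uniform signs $\xi_i^1,\dots,\xi_i^{n_0-1}$, and put $\xi_i^0=\xi_i^{n_0}=1$. Define
$$M_z'(i,j)=M_z(i,j)\,\omega_z(i,j),\qquad\omega_z(i,j)=1+\sum_{l=1}^{n_0}\tau_l\,1_{\{z=w_l\}}\,\xi_i^{l-1}\xi_j^l.$$
Here $|\tau_l|=\varepsilon/n_0$ with $\varepsilon\le1/2$. The product $\tau=\prod_l\tau_l$ is given the sign of $p(w)-q(w)$.

For a word $x$ of length $n$, let $\Xi(x)=\pi M_x'\mathbf 1/q(x)$. It is the average of $\prod_t\omega_{x_t}(i_{t-1},i_t)$ over the hidden path given $x$.

Suppose the path has distinct states. Expand the product and average over the signs. A term survives only if its chosen indices $l$ form complete consecutive runs $1,\dots,n_0$. So the average is
$$Z(x)=\sum_{\mathcal C}\tau^{|\mathcal C|},$$
where $\mathcal C$ ranges over the sets of disjoint occurrences of $w$ in $x$.

Two independent paths contain a repeated state with probability $O(n^2/m)$. Otherwise, the product of their weights has sign average $Z(x)^2$. Hence $E_\xi(\Xi(x)-Z(x))^2\le C^n/m$. Summing over words, we find a choice of signs with $|\Xi-Z|\le C^n/\sqrt m$ on all words of lengths $n$ and $n+1$. For $(n+1)|\tau|\le1/4$, these words satisfy
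$$\Xi(x)=1+\tau\,\#_w(x)+O\big(n^2\tau^2+C^n/\sqrt m\big),$$
where $\#_w(x)$ counts the occurrences of $w$.

*2) The gain.* The matrices $M_z'$ and $\bar M'$ satisfy (8) with some constant $\rho'\in[\rho,1)$. Write $\Xi_n$ for $\Xi$ on words of length $n$. Then
$$F(M')-F(M)=E_p\log\Xi_{n+1}-E_p\log\Xi_n-\log\frac{E_q\Xi_{n+1}}{E_q\Xi_n}+O(\rho'^{\,n}).$$
Take $n=\lfloor c\log m\rfloor$ with $c$ small. Then $\rho'^{\,n}+C^n/\sqrt m=O(m^{-2c'})$ for some $c'>0$. Take $|\tau|=m^{-c'}$. For large $m$ we have $n\ge n_0$, so one more letter adds one possible occurrence of $w$. Hence
$$F(M')-F(M)=\tau\big(p(w)-q(w)\big)+O(m^{-2c'}\log^2m),$$
which is positive for large $m$.

*3) Normalization.* The Perron root of $\bar M'$ lies in $[1-\varepsilon,1+\varepsilon]$. In Hilbert's metric $d$, its Perron vector $h$ satisfies
$$d(h,\mathbf 1)\le d(\bar M'h,\bar Mh)+d(\bar Mh,\bar M\mathbf 1)\le C\varepsilon+\rho\,d(h,\mathbf 1).$$
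So the normalized version of $M'$ is within a factor $e^{\pm C\varepsilon}$ of $M$, entrywise. It has likelihood $F(M')$, and logits within $C\varepsilon$ of $\theta$. Since $\varepsilon=n_0m^{-c'/n_0}$, the claim follows with any $0<c_0<c'/n_0$. ∎

### E. Proof of Proposition 4

*(i)* A bounded gradient trajectory of an analytic function converges to a stationary point [21]. The softmax parametrization makes $\nabla\ell$ bounded, so the time-one map of the flow is a diffeomorphism of $\mathbb R^L$.

For a diffeomorphism, the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [22]. Strict saddles are such fixed points. By Theorem 1(ii), every other stationary point in $H$ is exact.

*(ii)* Here constants may depend on $H$, the model size and the system. By Appendix A, the terms averaged in Algorithm 1 are bounded and forget the past exponentially, uniformly on $H$. The data mix exponentially by (10).

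Condition on the past, and suppose $\theta_j\in H$. The mean square errors of $\hat{\mathbf g}$ and $\hat{\mathbf A}$ are then $O(j^{-4})$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely both errors are at most $\epsilon_j^2$ for all large $j$ with $\theta_j\in H$.

Let $G_j\ge0$ be the maximum of $\nabla\ell(\theta_j)^\top d+\frac12d^\top\nabla^2\ell(\theta_j)d$ over $\|d\|_2\le\epsilon_j$. On the stated event, Taylor's formula gives, for large $j$,
$$\ell(\theta_{j+1})\ge\ell(\theta_j)+G_j-C\epsilon_j^3.$$
Since $\ell\le0$ and $\sum_j\epsilon_j^3<\infty$, the values $\ell(\theta_j)$ converge and $\sum_jG_j<\infty$.

Testing $d$ along the gradient, and along a top eigenvector with the better sign, gives
$$G_j\ge c\,\epsilon_j^2\Big(\|\nabla\ell(\theta_j)\|_2^2+\max\{0,\lambda_{\max}(\nabla^2\ell(\theta_j))\}\Big).$$
As $\sum_j\epsilon_j^2=\infty$, a subsequence converges to a second-order stationary point in $H$. That point is exact by Theorem 1(ii). Since $\ell(\theta_j)$ converges, $D(\theta_j)\to0$. By Lemma 2, every limit point of $\theta_j$ is exact.

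Finally, (7) is a $\gamma$-contraction and the rewards are bounded. So
$$\|Q_\theta-Q^*\|_\infty\le C\sup_{h,o,a}\|q(\cdot|h,o,a)-p(\cdot|h,o,a)\|_1.$$
By (10), this supremum exceeds the maximum over histories with at most $g$ complete blocks by at most $C\rho^g$. That maximum is over a finite set, so it tends to zero along $\theta_j$. Letting $g\to\infty$ completes the proof. ∎
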